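# ON THE SHARP RATE OF A RECURSIVE DENSITY ESTIMATOR FOR STATIONARY END SAMPLES AND KERNELS OF FINITE $p$-VARIATION, $1<p<4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wolverton–Wagner estimator of a bounded smooth density at a point, for extended negatively dependent samples, compactly supported kernels and bandwidths $h_n=n^{-\nu}$, $1/6\le\nu<1/2$. For kernels of bounded variation, the rate $(nh_n^2)^{-1/2}$ is known up to logarithms. For strictly stationary samples and kernels of finite $p$-variation, $1<p<4$, we prove that the worst-case mean absolute error has exact order $(nh_n^2)^{-(p+2)/(6p)}$. This is also the worst-case almost sure rate, up to a logarithmic factor. Without stationarity, or for the non-recursive estimator, the exponent drops to $1/(2p)$. Continuity of the kernel alone guarantees no almost sure rate. An application to hazard rate estimation is given.

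*Mathematics subject classification (2020):* 62G07, 62G20, 60E15.

*Keywords and phrases:* END sequence, recursive density estimator, $p$-variation, lower bound, hazard rate function.

## 1. Introduction

Random variables $X_1,X_2,\dots$ are called extended negatively dependent (END) if, for some constant $M$,

$$P\Big(\bigcap_{j\in I}\{X_j>x_j\}\Big)\le M\prod_{j\in I}P(X_j>x_j),\qquad P\Big(\bigcap_{j\in I}\{X_j\le x_j\}\Big)\le M\prod_{j\in I}P(X_j\le x_j)$$

for all finite sets $I$ and all real $x_j$. The notion is due to Liu ([1], 2009). The variables are negatively associated (NA) if bounded, coordinatewise nondecreasing functions of two disjoint finite subfamilies always have nonpositive covariance. NA variables are END with $M=1$; see Joag-Dev and Proschan ([2], 1983).

Let the $X_j$ have a common density $f$, distribution function $F$ and hazard rate $r(x)=f(x)/(1-F(x))$, and let $F_n$ be the empirical distribution function. The recursive estimator of Wolverton and Wagner ([3], 1969) and the associated hazard rate estimator are

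$$f_n(x)=\frac1n\sum_{j=1}^n\frac1{h_j}K\Big(\frac{x-X_j}{h_j}\Big),\qquad r_n(x)=\frac{f_n(x)}{1-F_n(x)}.\tag{1.1}$$

Replacing every $h_j$ in $f_n$ by $h_n$ gives the Parzen–Rosenblatt estimator $\hat f_n$.

Laws of the iterated logarithm for recursive estimators were obtained by Wegman and Davies ([4], 1979) for independent data, and by Huang, Chen and Wu ([5], 2014) under quantitative dependence conditions. Li ([6], 2017) considered stationary END samples with no such conditions. For a twice smooth density, a kernel of bounded variation and $h_n=n^{-\nu}$ with $\nu\ge1/6$, his Theorem 2.1 gives

$$\big[nh_n^2/(\log n(\log\log n)^l)\big]^{1/2}(f_n(x)-f(x))\to0\quad a.s.,\qquad l>0.\tag{1.2}$$

Li, Zhou and Liu ([7], 2018) treated $\hat f_n$ for widely orthant dependent samples. These arguments rely on monotone kernels or on differences of bounded monotone functions, because monotone maps preserve orthant inequalities. Ba et al. ([8], 2026) addressed the monotonicity restriction, for another dependence class, by using an estimator in integral form. We know of no earlier lower bound showing that regularity of the kernel is needed for (1.2). For independent data it plays no role in the order of the mean error.

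In this article we measure regularity by the $p$-variation, so that $p=1$ is the case treated in [6]. We show that (1.2) can fail for every $p>1$, and we find the rate that replaces it for $1<p<4$, under assumptions (A1)–(A3) below. This rate depends on stationarity, which is assumed in [6] but not needed there, and on the recursive form of the estimator. In logarithmic coordinates, the recursion multiplies a component of the kernel of frequency $\xi$ by $j^{\mathrm i\nu\xi}$. The frequency of this factor drifts with $j$, which limits its correlation with a stationary sequence.

The upper bound combines classical exponential sum estimates with a count of close pairs, in the spirit of the double large sieve (see [9]). Negative association of the examples is verified by the Gaussian interpolation method of Pitt ([10], 1982) and Joag-Dev, Perlman and Pitt ([11], 1983). The use of Dirichlet's approximation theorem for Theorem 2.4 goes back to Bohr's work on Dirichlet series (see [12, Chapter VIII]).

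We write

$$v_p(g)=\sup_{u_0<\dots<u_m}\Big(\sum_{j=1}^m|g(u_j)-g(u_{j-1})|^p\Big)^{1/p},\qquad \gamma_p=\frac{p+2}{6p}.$$

The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $C,c$ may vary between occurrences.

## 2. Main results

We work under the following conditions.

**ASSUMPTIONS.**

(A1) $K$ is a bounded Borel function vanishing outside $[-1,1]$, with $\int K(u)du=1$ and $\int uK(u)du=0$.

(A2) $h_n=n^{-\nu}$, where $1/6\le\nu<1/2$.

(A3) $f$ is bounded and has a bounded second derivative in a neighbourhood of $x$.

The range in (A2) is the one in which (1.2) gives a rate of convergence.

**THEOREM 2.1.** *Let $\{X_n\}$ be a strictly stationary END sequence, let (A1)–(A3) hold, and let $v_p(K)<\infty$. Put $\gamma=\gamma_p$ if $1<p<4$, and take any $\gamma\in(0,1/p)$ if $p\ge4$. Then*

$$E|f_n(x)-f(x)|\le C(nh_n^2)^{-\gamma},$$

*and for every $l>2$,*

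$$(nh_n^2)^{\gamma}(\log n)^{-l}(f_n(x)-f(x))\to0\quad a.s.$$

**THEOREM 2.2.** *Let $p>1$ and let (A2) hold. There are an even probability density $K_p$, supported in $[-1,1]$ and Hölder continuous of order $1/p$, and a strictly stationary NA sequence of standard normal variables such that, for $K=K_p$,*

$$\liminf_{n\to\infty}(nh_n^2)^{\gamma_p}E|f_n(0)-f(0)|>0,\qquad \limsup_{n\to\infty}(nh_n^2)^{\gamma_p}|f_n(0)-f(0)|>0\quad a.s.\tag{2.1}$$

The kernel $K_p$ satisfies (A1) and $v_p(K_p)<\infty$. Thus the mean bound of Theorem 2.1 is exact for $1<p<4$. Since $\gamma_p<1/2$, relation (1.2) fails for $K_p$ for every $p>1$.

The next theorem shows that both stationarity and recursion are needed in Theorem 2.1. Note that $1/(2p)<\min\{\gamma_p,1/p\}$.

**THEOREM 2.3.** *Let $p>1$ and let (A2) hold.*

*(i) For every identically distributed END sequence satisfying (A3), and every $K$ satisfying (A1) and $v_p(K)<\infty$,*

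$$E|f_n(x)-f(x)|+E|\hat f_n(x)-f(x)|\le C(nh_n^2)^{-1/(2p)}.$$

*(ii) For $K=K_p$, some NA sequence of standard normal variables satisfies (2.1) with $1/(2p)$ in place of $\gamma_p$.*

*(iii) For $K=K_p$, some strictly stationary NA sequence of standard normal variables satisfies*

$$\limsup_{n\to\infty}(nh_n^2)^{1/(2p)}E|\hat f_n(0)-f(0)|>0,\qquad\limsup_{n\to\infty}(nh_n^2)^{1/(2p)}|\hat f_n(0)-f(0)|>0\quad a.s.$$

**THEOREM 2.4.** *Let (A2) hold and let $0<\varepsilon_n\to0$. There are a continuous even probability density $K$ supported in $[-1,1]$ and a strictly stationary NA sequence of standard normal variables such that*

$$\limsup_{n\to\infty}\varepsilon_n^{-1}|f_n(0)-f(0)|=\infty\quad a.s.$$

**THEOREM 2.5.** *The almost sure conclusions of Theorem 2.1 (when $F(x)<1$) and of Theorems 2.2, 2.3(ii) and 2.4 remain true with $r_n-r$ in place of $f_n-f$.*

**REMARK 2.1.** Take $h_n=n^{-1/5}$ and $p=2$. For independent data, the mean error of either estimator is $O(n^{-2/5})$. For stationary END data, the worst-case order is $n^{-1/5}$ for $f_n$ and $n^{-3/20}$ for $\hat f_n$. In all our examples the density of $(X_i,X_j)$, $i\ne j$, is at most $\frac32\varphi\otimes\varphi$, by (3.7) below. Assuming bounded joint densities would therefore not remove the loss.

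**REMARK 2.2.** At $p=4$ our bounds still identify the exponent, which is $1/4$. For $p>4$ they only place it in $[1/p,\gamma_p]$, and we have not determined it.

## 3. Some auxiliary results

The first four lemmas serve the upper bounds, and the last three serve the examples. Lemmas 3.1 and 3.2 are standard in substance.

**LEMMA 3.1.** *Let $\{X_j\}$ be END, and let $g_j$, $j\in I$, be finitely many bounded complex functions with $v_1(g_j)\le V$. For every $q\ge1$,*

$$\Big\|\sum_{j\in I}\big(g_j(X_j)-Eg_j(X_j)\big)\Big\|_q\le C_{q,M}V|I|^{1/2}.$$

*Proof.* By the Jordan decomposition of the real and imaginary parts, we may assume that all $g_j$ are nondecreasing. Then $E\prod e^{tg_j(X_j)}\le M\prod Ee^{tg_j(X_j)}$ for every real $t$ (see [6, Lemma 3.1]). By Hoeffding's lemma, the centred sum has moment generating function at most $M\exp(t^2V^2|I|/8)$. The moment bounds follow. $\square$

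**LEMMA 3.2.** *Let $G$ vanish outside $[-1,1]$, with $v_p(G)\le1$. Let $R\ge1$ and $s=\min\{1/2,1/p\}$. Then $G=G_0+g$, where both terms vanish outside $[-1,1]$ and*

$$v_1(G_0)\le CR^{1-1/p},\qquad \sup|g|\le R^{-1/p},\qquad \|g(\cdot+t)-g\|_q\le CR^{-1/p}(R|t|)^s$$

*for $q=1,2$ and all real $t$.*

*Proof.* Let $\Omega(z)\in[0,1]$ be the $p$th power of the $p$-variation of $G$ on $(-\infty,z]$. For $z<z'$ we have $|G(z')-G(z)|^p\le\Omega(z')-\Omega(z)$. The level sets of $\lfloor R\Omega\rfloor$ divide $[-1,1]$ into at most $R+1$ intervals, possibly degenerate. On each of them let $G_0$ be the value of $G$ at one chosen point of that interval.

Then $\sup|g|\le R^{-1/p}$ and $v_p(G_0)\le1$, and Hölder's inequality gives $v_1(G_0)\le(R+2)^{1-1/p}$. Since $v_p(g)\le2$, for $t>0$,

$$\int|g(z+t)-g(z)|^pdz=\int_0^t\sum_{m\in\mathbb Z}|g(z+mt+t)-g(z+mt)|^pdz\le2^pt.$$

For $p\le2$, this and the bound on $\sup|g|$ give the assertion for $q=2$. The remaining cases follow from Hölder's inequality, because $g(\cdot+t)-g$ vanishes outside a set of measure at most $4$. $\square$

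We use two classical estimates for a real $C^2$ function $u$ on an interval of length at most $n$ ([9, Theorems 2.1 and 2.2]). In both, $j$ runs over the integers of the interval.

- If $u'$ is monotone and stays at distance at least $\delta>0$ from $2\pi\mathbb Z$, then $|\sum_je^{\mathrm iu(j)}|\le C/\delta$.
- If $0<\delta\le|u''|\le A\delta$, then $|\sum_je^{\mathrm iu(j)}|\le C_A(n\delta^{1/2}+\delta^{-1/2})$.

**LEMMA 3.3.** *Let $V_j$ be square integrable complex random variables with $EV_j\overline{V_k}=\rho(j-k)$. Let $0<\nu<1/2$, $1\le R\le n$ and $Q=\sum_{m\in\mathbb Z}e^{-|m|R/n}\rho(m)$. Then $Q\ge0$. Moreover, for $R\le|\xi|\le4R$ and every interval of integers $I\subset[n,2n)$,*

$$E\Big|\sum_{j\in I}j^{\mathrm i\nu\xi}V_j\Big|^2\le C_\nu nQ.$$

*Proof.* By Herglotz's theorem, $\rho(m)=\int_{-\pi}^{\pi}e^{\mathrm im\lambda}d\sigma(\lambda)$ for a finite positive measure $\sigma$. The left side equals $\int|D|^2d\sigma$, where

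$$D(\lambda)=\sum_{j\in I}e^{\mathrm iu(j)},\qquad u(y)=\nu\xi\log y+\lambda y.$$

Put $t=R/n$. On $[n,2n]$, $|u''|$ is of order $R/n^2$, so $|D(\lambda)|\le C(R^{1/2}+nR^{-1/2})\le CnR^{-1/2}$. If $4t\le|\lambda|\le\pi$, then $|\lambda|/2\le|u'|\le3\pi/2$, so $|D(\lambda)|\le C/|\lambda|$. Hence, for all $|\lambda|\le\pi$,

$$|D(\lambda)|^2\le\frac{Cnt}{t^2+\lambda^2}\le Cn\,\frac{1-e^{-2t}}{|1-e^{-t+\mathrm i\lambda}|^2}=Cn\sum_{m\in\mathbb Z}e^{-t|m|}e^{\mathrm im\lambda}.$$

The last sum is positive, and its integral with respect to $\sigma$ is $Q$. $\square$

**LEMMA 3.4.** *Let $\{X_j\}$ be strictly stationary and END with bounded density $f$, and let $\nu,p,\gamma$ be as in Theorem 2.1. Let $G$ vanish outside $[-1,0]$, with $v_p(G)\le1$. For $0<b\le1$ put $Y_j=\log((x-X_j)/b)$, with $Y_j=-\infty$ if $X_j\ge x$ and $G(-\infty)=0$. For $n\ge1$, real $\omega$ and an interval of integers $I\subset[n,2n)$, the sum*

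$$S=\sum_{j\in I}e^{\mathrm ij\omega}G\big(Y_j+\nu\log(j/n)\big)$$

*satisfies $E|S-ES|\le Cnb(nb^2)^{-\gamma}$, where $C$ depends only on $M,\|f\|_\infty,\nu,p,\gamma$.*

*Proof.* Let $\chi_j$ be the indicator of $\{-2\le Y_j\le0\}$. Products containing $\chi_j$ are taken to be zero when $\chi_j=0$. For a bounded integrable Borel function $g$, set

$$S(g)=\sum_{j\in I}e^{\mathrm ij\omega}\chi_j\,g\big(Y_j+\nu\log(j/n)\big).$$

Since $0\le\nu\log(j/n)\le1$, we have $S=S(G)$. On $[-2,0]$ the density of $Y_j$ is at most $b\|f\|_\infty$. This fact and Lemma 3.1 give, respectively,

$$E|S(g)|\le Cnb\|g\|_1,\qquad E|S(g)-ES(g)|\le C\sqrt n\,v_1(g).\tag{3.1}$$

The first bound proves the lemma when $nb^2\le1$. From now on let $R_0=(nb^2)^{1/3}>1$.

*Step 1: one frequency band.* Let $R_0\le R\le n$ and $0<\epsilon<1$. Suppose that $g$ is also continuous and that its Fourier transform is supported in $\{R\le|\xi|\le4R\}$. We claim that

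$$E|S(g)|\le C_\epsilon\|g\|_2\,nb\,R_0^{-1/2}(R/R_0)^{1/4+\epsilon}.\tag{3.2}$$

Put $V_j(\xi)=e^{\mathrm ij\omega}\chi_je^{\mathrm i\xi Y_j}$. By Fourier inversion, the Cauchy–Schwarz inequality and Plancherel's theorem,

$$|S(g)|^2\le C\|g\|_2^2\int_{R\le|\xi|\le4R}\Big|\sum_{j\in I}j^{\mathrm i\nu\xi}V_j(\xi)\Big|^2d\xi.$$

By stationarity, Lemma 3.3 applies to $\{V_j(\xi)\}$. The corresponding quantity $Q(\xi)$ is nonnegative for every real $\xi$, so

$$E|S(g)|^2\le C\|g\|_2^2\,n\int_{\mathbb R}\frac{Q(\xi)\,d\xi}{1+\xi^2/R^2}\le C\|g\|_2^2\,nR\,\Gamma,\tag{3.3}$$

where

$$\Gamma=\sum_{m\ge0}e^{-mR/n}E\big[\chi_1\chi_{1+m}e^{-R|Y_{1+m}-Y_1|}\big].$$

The second inequality uses $\int e^{\mathrm i\xi y}(1+\xi^2/R^2)^{-1}d\xi=\pi Re^{-R|y|}$.

To estimate $\Gamma$, let $L=\lceil n/R\rceil$. Divide $[-2,0]$ into at most $3R$ consecutive intervals $J_k$ of length $1/R$, the last possibly shorter. Let $N_{a,k}$ count the indices $j\in(aL,(a+1)L]$ with $Y_j\in J_k$. By stationarity and the Cauchy–Schwarz inequality,

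$$\begin{aligned}L\Gamma&=\sum_{i=1}^L\sum_{j\ge i}e^{-(j-i)R/n}E\big[\chi_i\chi_je^{-R|Y_j-Y_i|}\big]\\&\le e^2\sum_{a\ge0}\sum_{k,k'}e^{-a-|k-k'|}E[N_{0,k}N_{a,k'}]\le CR\max_kEN_{0,k}^2.\end{aligned}\tag{3.4}$$

Write $N=N_{0,k}$ and $\mu=nb/R^2$. Then $EN\le C\mu$ and $(n/R)^{1/2}=\mu(R/R_0)^{3/2}$. Lemma 3.1 therefore gives

$$\|N\|_q\le C_q(\mu+\sqrt L)\le C_q\,\mu(R/R_0)^{3/2}.$$

Hölder's inequality, with $q=(1+\epsilon)/\epsilon$, yields

$$EN^2\le(EN)^{1-\epsilon}\|N\|_q^{1+\epsilon}\le C_\epsilon\,\mu^2(R/R_0)^{3(1+\epsilon)/2}.$$

By (3.3) and (3.4), $E|S(g)|^2\le C\|g\|_2^2R^3\max_kEN_{0,k}^2$. Since $R^3\mu^2=(nb)^2/R$, (3.2) follows.

*Step 2: summation over the bands.* Write $G=G_0+g$ as in Lemma 3.2, with $R=R_0$. Fix a Schwartz function $H$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $g_R(z)=\int g(z-t/R)H(t)dt$. Lemma 3.2 gives

$$\|g-g_R\|_q\le CR_0^{-1/p}(R_0/R)^s\quad(q=1,2),\qquad v_1(g_{R_0})\le CR_0\|g\|_1\le CR_0^{1-1/p}.$$

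Let $R_r=2^rR_0$, and let $m$ be the least integer with $R_m\ge R_0^3$. Then $R_r<nb^2\le n$ for $r<m$, and

$$G=(G_0+g_{R_0})+\sum_{r=0}^{m-1}(g_{R_{r+1}}-g_{R_r})+(g-g_{R_m}).$$

Apply the second bound of (3.1) to the first term, (3.2) to each term of the sum, and the first bound of (3.1) to the last term. As $\sqrt n=nbR_0^{-3/2}$, we obtain

$$E|S-ES|\le CnbR_0^{-1/p}\Big\{R_0^{-1/2}\sum_{r=0}^{m}2^{r(1/4+\epsilon-s)}+R_0^{-2s}\Big\}.$$

If $p<4$, then $s>1/4$, and we choose $\epsilon<s-1/4$. The bound becomes $CnbR_0^{-1/p-1/2}=Cnb(nb^2)^{-\gamma_p}$.

If $p\ge4$, then $s=1/p$. Since $2^m<2R_0^2$, the bound is at most $CnbR_0^{-3/p+2\epsilon}=Cnb(nb^2)^{-1/p+2\epsilon/3}$. A small enough $\epsilon$ completes the proof. $\square$

For the examples, let $Z_j$, $j\in\mathbb Z$, be independent standard normal variables, and let $\mathcal F_j$ be the $\sigma$-field generated by $Z_i$, $i\le j$. Given positive integers $L_k$, put

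$$\theta_{j,k}=L_k^{-1/2}(Z_{j-1}+\dots+Z_{j-L_k}).$$

**LEMMA 3.5.** *For each $j\ge1$, let $\Psi_{j,k}$, $k\ge1$, be smooth functions supported in pairwise disjoint compact subintervals of $(0,1]$, with*

$$0\le\Psi_{j,k}\le\tfrac1{10}L_k^{-1/2},\qquad|\Psi_{j,k}'|\le\tfrac1{10}.\tag{3.5}$$

*Then the equations*

$$\Phi(X_j)+\sum_k\Psi_{j,k}(X_j)\tanh\theta_{j,k}=\Phi(Z_j)\tag{3.6}$$

*define an NA sequence of standard normal variables. It is strictly stationary if $\Psi_{j,k}$ does not depend on $j$. The conditional density of $X_j$ given $\mathcal F_{j-1}$ is*

$$\varphi(y)+\sum_k\Psi_{j,k}'(y)\tanh\theta_{j,k}.\tag{3.7}$$

*Proof.* We have $\varphi>1/5$ on $[0,1]$. Given $\mathcal F_{j-1}$, the left side of (3.6), as a function of $X_j$, is therefore a strictly increasing distribution function with density (3.7). The right side is uniform and independent of $\mathcal F_{j-1}$. This proves (3.7). The marginal law is standard normal because $E\tanh\theta_{j,k}=0$. The assertion on stationarity is immediate from (3.6).

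Observe that $X_j$ lies in one of the supporting intervals exactly when $Z_j$ lies in that interval, and that $X_j=Z_j$ outside them. If we keep only the terms $k\le k_0$ in (3.6), the solution thus equals $X_j$ for all large $k_0$, at every sample point. By dominated convergence, it suffices to prove negative association when there are finitely many terms.

In that case $X_j$ is a smooth function of finitely many $Z_i$. Let $e_i$ denote the coordinate vectors. Implicit differentiation shows that the gradient of $X_j$ is a bounded positive multiple of a vector

$$e_j-t(e_{j-1}+\dots+e_{j-L}),\qquad0\le tL\le1.\tag{3.8}$$

Indeed, on the $k$th interval we have $L=L_k$ and

$$t=\frac{\Psi_{j,k}(X_j)\tanh'(\theta_{j,k})}{\sqrt{L_k}\,\varphi(Z_j)}\le\frac1{2L_k},$$

while $t=0$ elsewhere.

Consider two vectors of the form (3.8), with parameters $(i,t,L)$ and $(j,t',L')$, where $i<j$. If $i<j-L'$, their supports are disjoint. Otherwise their inner product is at most $-t'+tt'L\le0$. Consequently,

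$$\langle\nabla X_i(z),\nabla X_j(z')\rangle\le0\qquad\text{for all }z,z'\text{ and all }i\ne j.\tag{3.9}$$

For a finite standard normal vector $Z$, an independent copy $Z'$, and smooth functions $U,V$ with bounded gradients, the Gaussian covariance identity (see [13]) states that

$$\operatorname{Cov}(U(Z),V(Z))=\int_0^1E\big\langle\nabla U(Z),\nabla V(uZ+\sqrt{1-u^2}\,Z')\big\rangle\,du.$$

Take for $U,V$ smooth nondecreasing functions, with bounded derivatives, of two disjoint finite subfamilies of $\{X_j\}$. By the chain rule and (3.9), the integrand is nonpositive. Bounded nondecreasing Borel functions are almost everywhere limits of their mollifications, which are of this type. Since $(X_1,\dots,X_n)$ has a density by (3.7), the covariance inequality passes to the limit. $\square$

**LEMMA 3.6.** *Fix $k$, and let $a,n,A>0$. Suppose that at most $An$ of the real numbers $\beta_j$, $j\in\mathbb Z$, are nonzero, that $|\beta_j|\le Aa$, and that*

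$$\sum_j\beta_j\beta_{j-m}\ge a^2n/A\qquad(1\le m\le L_k).$$

*Then $T=\sum_j\beta_j\tanh\theta_{j,k}$ satisfies $P(|T|\ge ca\sqrt{nL_k})\ge c$, where $c>0$ depends only on $A$.*

*Proof.* The summands of $T$ are centred, and two of them are independent when their indices differ by at least $L_k$. Hence $\|T\|_2\le Ca\sqrt{nL_k}$. The normal variable $\zeta=\sum_j\beta_jZ_j$ has $\|\zeta\|_4\le Ca\sqrt n$. Gaussian integration by parts gives

$$E[T\zeta]=E[\tanh'(Z_0)]\,L_k^{-1/2}\sum_{m=1}^{L_k}\sum_j\beta_j\beta_{j-m}\ge ca^2n\sqrt{L_k}.$$

On the other hand, for $u>0$,

$$E[T\zeta]\le u\|\zeta\|_4+\|T\|_2\|\zeta\|_4P(|T|\ge u)^{1/4}.$$

Take $u$ to be a small multiple of $a\sqrt{nL_k}$. $\square$

We now define the kernels and the perturbations. Fix a smooth function $\psi\ge0$, $\psi\not\equiv0$, supported in $[-1,0]$. Let $a_r>0$ be summable, and let $\xi_1\ge1$ and $\xi_{r+1}\ge2\xi_r$. Put $K(0)=0$ and

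$$K(u)=\frac{c_0}{|u|}\psi(\log|u|)W(\log|u|),\qquad W(z)=1+\sum_{r\ge1}a_r(1+\cos\xi_rz),\tag{3.10}$$

where $c_0$ makes $\int K=1$. This is a continuous even probability density satisfying (A1).

For $0<b\le1$ and $\xi\ge1$, define a smooth function supported in $[b/e,b]$ by

$$\Psi^{b,\xi}(y)=c_1\frac y\xi\,\psi\Big(\log\frac yb\Big)\Big[1+\sin\Big(\xi\log\frac yb\Big)\Big],\qquad y>0.$$

Its derivative satisfies, uniformly in $z$,

$$(\Psi^{b,\xi})'(be^z)=c_1\big[\psi(z)\cos\xi z+O(1/\xi)\big].\tag{3.11}$$

Fix $c_1>0$, depending only on $\psi$, so that $\Psi^{b,\xi}\le b/(10\xi)$ and $|(\Psi^{b,\xi})'|\le1/10$. Then $\Psi^{b,\xi}$ satisfies (3.5) whenever

$$L_k\le(\xi/b)^2.\tag{3.12}$$

Finally, let $w(\tau)=\frac12c_0c_1\int\psi(z)\psi(z+\tau)dz$. This function is smooth, even and nonnegative. It vanishes for $|\tau|\ge1$, and $w(0)>0$.

**LEMMA 3.7.** *Let $K$ be given by (3.10), let $h>0$, and put $\tau=\log(h/b)$. Uniformly in $h,b,r$,*

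$$\int\frac1hK\Big(\frac yh\Big)(\Psi^{b,\xi_r})'(y)\,dy=a_rw(\tau)\cos(\xi_r\tau)+O(1/\xi_r).$$

*The integral is zero if $|\tau|\ge1$.*

*Proof.* The last assertion follows from the supports. By the substitution $y=he^z$ and (3.11), the integral equals

$$c_0c_1\int\psi(z)\psi(z+\tau)W(z)\cos(\xi_r(z+\tau))\,dz+O(1/\xi_r).$$

Expand $W(z)\cos(\xi_r(z+\tau))$ into cosines. The term that is constant in $z$ is $\frac12a_r\cos(\xi_r\tau)$. All other terms have frequency at least $\xi_r/2$, and the sum of their coefficients is bounded. One integration by parts bounds their total contribution by $C/\xi_r$. $\square$

## 4. Proofs of main results

Under (A1)–(A3), Taylor's formula gives

$$|Ef_n(x)-f(x)|+|E\hat f_n(x)-f(x)|\le\frac Cn\sum_{j=1}^nh_j^2\le Ch_n^2\le C(nh_n^2)^{-1/2}.\tag{4.1}$$

*Proof of Theorem 2.1.* Note that $\gamma<1/2$. Put

$$D_j=K\Big(\frac{x-X_j}{h_j}\Big)-EK\Big(\frac{x-X_j}{h_j}\Big).$$

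For $r\ge0$, let $G^{(r)}(z)=K(e^{z-r})$ on $(-1,0]$ and $G^{(r)}=0$ elsewhere. Then $v_p(G^{(r)})\le C$, and on $\{X_j<x\}$,

$$K\Big(\frac{x-X_j}{h_j}\Big)=\sum_{r\ge0}G^{(r)}\Big(\log\frac{x-X_j}{e^{-r}h_n}+\nu\log\frac jn\Big).$$

The part with $X_j>x$ is treated in the same way, since $\{-X_j\}$ is also stationary and END. Apply Lemma 3.4 with $b=e^{-r}h_n$. For every interval $I\subset[n,2n)$ and every real $\omega$, it gives

$$E\Big|\sum_{j\in I}e^{\mathrm ij\omega}D_j\Big|\le C\sum_{r\ge0}n^{1-\gamma}(e^{-r}h_n)^{1-2\gamma}\le Cnh_n(nh_n^2)^{-\gamma}.$$

By partial summation,

$$E\Big|\sum_{j\in I}e^{\mathrm ij\omega}\frac{D_j}{h_j}\Big|\le Cn(nh_n^2)^{-\gamma}=Cn^\alpha,\qquad\alpha=1-(1-2\nu)\gamma>0.\tag{4.2}$$

Taking $\omega=0$, summing over dyadic blocks and using (4.1), we obtain the mean bound.

For $n\le m<2n$ we have

$$\sum_{j=n}^m\frac{D_j}{h_j}=\frac1{2\pi}\int_{-\pi}^\pi\Big(\sum_{j=n}^me^{-\mathrm ij\omega}\Big)\Big(\sum_{j=n}^{2n-1}e^{\mathrm ij\omega}\frac{D_j}{h_j}\Big)d\omega.$$

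The first factor has modulus at most $\min\{n,\pi/|\omega|\}$, for every $m$. Hence, by (4.2), the variables

$$U_k=\max_{2^k\le m<2^{k+1}}\Big|\sum_{j=2^k}^m\frac{D_j}{h_j}\Big|$$

satisfy $EU_k\le Ck2^{\alpha k}$ for $k\ge1$. For $l>2$ the series $\sum_kU_k/(k^l2^{\alpha k})$ has finite expectation, so its terms tend to zero almost surely. Summing over dyadic blocks gives $\sum_{j\le n}D_j/h_j=o(n^\alpha(\log n)^l)$ a.s. Together with (4.1), this proves the theorem. $\square$

The examples share the following framework. Fix an integer $B\ge e^{3/\nu}$, and put

$$n_k=B^k,\quad b_k=h_{n_k},\quad I_k=\{j\in\mathbb N:|\log(h_j/b_k)|<1\},\quad m_k=\max I_k.$$

Thus $I_k$ consists of the integers in $(e^{-1/\nu}n_k,e^{1/\nu}n_k)$. The sets $I_k$ are disjoint, and so are the intervals $[b_k/e,b_k]$.

We always take $L_k\le\eta n_k$, where $0<\eta\le e^{-1/\nu}/2$ is a small constant. Any $\Psi_{j,k}$ that is not specified is zero. We also omit the finitely many $k$ for which our choice would give $L_k=0$.

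Let $K$ have the form (3.10), and let $\{X_j\}$ be given by Lemma 3.5. Put

$$\beta_{j,k}=\int\frac1{h_j}K\Big(\frac y{h_j}\Big)\Psi_{j,k}'(y)dy,\qquad P_n=\sum_{j=1}^n\sum_k\beta_{j,k}\tanh\theta_{j,k}.$$

By (3.7), $n(f_n(0)-Ef_n(0))-P_n$ is a martingale. Its second moment is at most $\sum_{j\le n}h_j^{-2}EK^2(X_j/h_j)\le Cn/h_n$. With (4.1), this gives

$$f_n(0)-f(0)=P_n/n+\Delta_n,\qquad E\Delta_n^2\le C(nh_n^2)^{-1}.\tag{4.3}$$

Hence, for each $\gamma<1/2$, the quantity $(nh_n^2)^\gamma\Delta_n$ tends to zero in mean square. By the Borel–Cantelli lemma, it also tends to zero almost surely along the geometrically growing sequences $(n_k)$ and $(m_k)$.

In every example $\beta_{j,k}=0$ for $j\notin I_k$, so that

$$T_k:=\sum_{j\in I_k}\beta_{j,k}\tanh\theta_{j,k}=P_{m_k}-P_{m_{k-1}}.\tag{4.4}$$

The summands of $T_k$ depend only on the $Z_i$ with $e^{-1/\nu}n_k/2<i<e^{1/\nu}n_k$. These ranges are disjoint, so the $T_k$ are independent. For the same reason, when $n\ge m_k$ the centred variable $P_n-T_k$ is independent of $T_k$. Jensen's inequality then gives

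$$E|P_n|\ge E|T_k|\qquad(n\ge m_k).\tag{4.5}$$

*Proof of Theorem 2.2.* Let $K_p$ be the kernel (3.10) with $\xi_r=2^r$ and $a_r=2^{-r/p}$. It is Hölder continuous of order $1/p$, because $\sum_r2^{-r/p}\min\{2,2^r|t|\}\le C|t|^{1/p}$.

Let $R_k$ be the least power of two with $R_k\ge(n_kb_k^2)^{1/3}$, and take

$$L_k=\lfloor\eta n_k/R_k\rfloor,\qquad\Psi_{j,k}=\Psi^{b_k,R_k}\quad\text{for all }j.$$

Condition (3.12) holds, since $n_k/R_k\le(R_k/b_k)^2$. By Lemma 3.5 the sequence is strictly stationary and NA, with standard normal marginals.

Since $p>1$, Lemma 3.7 gives, uniformly in $j\in I_k$ as $k\to\infty$,

$$\beta_{j,k}=R_k^{-1/p}(d_j+o(1)),\qquad d_j=w\Big(\nu\log\frac j{n_k}\Big)\cos\Big(R_k\nu\log\frac j{n_k}\Big).$$

Both $\beta_{j,k}$ and $d_j$ vanish outside $I_k$. As $R_k\to\infty$ and $R_k/n_k\to0$, comparison with an integral and the Riemann–Lebesgue lemma show that

$$\frac1{n_k}\sum_jd_j^2\to\frac12\int_0^\infty w^2(\nu\log t)\,dt>0.$$

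For $j\in I_k$ and $1\le m\le L_k$ we have $|d_j-d_{j-m}|\le CR_kL_k/n_k\le C\eta$, with $C$ independent of $\eta$. If $\eta$ is small enough, it follows that for all large $k$,

$$\sum_j\beta_{j,k}\beta_{j-m,k}\ge cR_k^{-2/p}n_k\qquad(1\le m\le L_k).$$

Apply Lemma 3.6 with $a=R_k^{-1/p}$ and $n=n_k$. Here $a\sqrt{n_kL_k}$ has the order of $n_kR_k^{-1/p-1/2}$, so for large $k$,

$$P\big(|T_k|\ge cn_k(n_kb_k^2)^{-\gamma_p}\big)\ge c.\tag{4.6}$$

Every $n\in[m_{k-1},m_{k+1}]$ is comparable with $n_k$. Hence (4.3), (4.5) and (4.6) give the first assertion of (2.1).

By the second Borel–Cantelli lemma, almost surely infinitely many of the events in (4.6) occur. By (4.4), at least one of $|P_{m_{k-1}}|$ and $|P_{m_k}|$ is at least $|T_k|/2$. The second assertion now follows from (4.3). $\square$

*Proof of Theorem 2.3.* (i) Apply Lemma 3.2 to $K/v_p(K)$ with $R=\sqrt n\,h_n$. Consider the mean absolute deviation of either estimator from its expectation. By Lemma 3.1, $G_0$ contributes at most $CR^{1-1/p}/(\sqrt n\,h_n)=CR^{-1/p}$. The function $g$ contributes at most $C\|f\|_\infty\|g\|_1\le CR^{-1/p}$. It remains to add (4.1).

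For (ii) and (iii), let $R_k$ be the least power of two with $R_k\ge\sqrt{n_k}\,b_k$, and let $L_k=\lfloor\eta n_k\rfloor$.

(ii) Take $\Psi_{j,k}=\Psi^{h_j,R_k}$ for $j\in I_k$. Condition (3.12) holds because $h_j\le eb_k$ and $\eta<e^{-2}$. Lemma 3.7, with $\tau=0$, gives

$$\beta_{j,k}=R_k^{-1/p}(w(0)+o(1))\qquad(j\in I_k).$$

By Lemma 3.6, (4.6) holds with $1/(2p)$ in place of $\gamma_p$. We conclude as in the proof of Theorem 2.2.

(iii) Take $\Psi_{j,k}=\Psi^{b_k,R_k}$ for all $j$. Then (3.12) holds and the sequence is strictly stationary. At $n=n_k$, every summand of $\hat f_n$ has bandwidth $b_k$. Lemma 3.7 and the argument leading to (4.3) give

$$\hat f_{n_k}(0)-f(0)=R_k^{-1/p}(w(0)+o(1))A_k+\hat\Delta_k,\qquad A_k=\frac1{n_k}\sum_{j=1}^{n_k}\tanh\theta_{j,k},$$

where $E\hat\Delta_k^2\le C(n_kb_k^2)^{-1}$. In particular, $R_k^{1/p}\hat\Delta_k\to0$ in mean square and almost surely.

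By Lemma 3.6, $P(|A_k|\ge c)\ge c$ for large $k$. This proves the assertion on the mean, and it shows that $P(\limsup_k|A_k|\ge c)>0$. Changing finitely many $Z_i$ changes $A_k$ by $O(L_k^{-1/2})$. By Kolmogorov's zero–one law, the last probability equals $1$. $\square$

*Proof of Theorem 2.4.* After enlarging $\varepsilon_n$, we may assume that it is nonincreasing and that $\varepsilon_n\ge(nh_n^2)^{-1/4}$. Choose $2\le k_1<k_2<\cdots$ such that $\varepsilon_n\le4^{-r}$ for $n\ge m_{k_r-1}$.

Let $k=k_r$. By Dirichlet's simultaneous approximation theorem, there are arbitrarily large $\xi_r$ with

$$\cos\big(\xi_r\log(h_j/b_k)\big)\ge\tfrac12\qquad\text{for all }j\in I_k.$$

Choose them successively so that $\xi_r\ge\max\{4^r,2\xi_{r-1},\sqrt{n_k}\,b_k\}$, where $\xi_0=1$. Let $K$ be given by (3.10) with $a_r=2^{-r}$. For $k=k_r$ take $L_k=\lfloor\eta n_k\rfloor$ and $\Psi_{j,k}=\Psi^{b_k,\xi_r}$ for all $j$. Condition (3.12) holds, and Lemma 3.5 gives a strictly stationary NA sequence.

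By Lemma 3.7, uniformly in $j\in I_k$,

$$\beta_{j,k}=2^{-r}(d_j+o(1)),\qquad\tfrac12w\big(\nu\log(j/n_k)\big)\le d_j\le C.$$

For small $\eta$ we have $d_j\ge w(0)/4$ whenever $|j-n_k|\le2\eta n_k$, and all $d_j$ are nonnegative. Thus Lemma 3.6 applies for large $r$, with $a=2^{-r}$ and $n=n_{k_r}$. By independence, almost surely

$$|T_{k_r}|\ge c2^{-r}n_{k_r}\qquad\text{for infinitely many }r.$$

For each such $r$, (4.4) provides an $n\in\{m_{k_r-1},m_{k_r}\}$ with $|P_n|/n\ge c2^{-r}\ge c2^r\varepsilon_n$. By (4.3), $\Delta_n/\varepsilon_n\to0$ almost surely along these indices. $\square$

*Proof of Theorem 2.5.* Lemma 3.1 with large $q$ and the Borel–Cantelli lemma give $F_n(x)-F(x)=o((nh_n^2)^{-1/2})$ a.s. Since $F(x)<1$, almost surely, for large $n$,

$$r_n(x)-r(x)=\frac{f_n(x)-f(x)+r(x)\big(F_n(x)-F(x)\big)}{1-F_n(x)}.$$

The denominator tends to $1-F(x)>0$. The last term of the numerator is negligible at each of the rates concerned, including the enlarged $\varepsilon_n$ in the proof of Theorem 2.4. Hence the upper and lower bounds carry over. $\square$

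## REFERENCES

[1] L. LIU, *Precise large deviations for dependent random variables with heavy tails*, Statist. Probab. Lett., 2009, **79** (9): 1290–1298.

[2] K. JOAG-DEV, F. PROSCHAN, *Negative association of random variables with applications*, Ann. Statist., 1983, **11** (1): 286–295.

[3] C. T. WOLVERTON, T. J. WAGNER, *Asymptotically optimal discriminant functions for pattern classification*, IEEE Trans. Inform. Theory, 1969, **15**: 258–265.

[4] E. J. WEGMAN, H. I. DAVIES, *Remarks on some recursive estimators of a probability density*, Ann. Statist., 1979, **7** (2): 316–327.

[5] Y. HUANG, X. CHEN, W. B. WU, *Recursive nonparametric estimation for time series*, IEEE Trans. Inform. Theory, 2014, **60** (2): 1301–1312.

[6] Y. M. LI, *On the rate of strong convergence for a recursive probability density estimator of END samples and its applications*, J. Math. Inequal., 2017, **11** (2): 335–343.

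[7] Y. M. LI, Y. ZHOU, C. LIU, *On the convergence rates of kernel estimator and hazard estimator for widely dependent samples*, J. Inequal. Appl., 2018, doi:10.1186/s13660-018-1659-1.

[8] P. BA, Z. FENG, J. SHI, Y. LYU, *Uniform strong convergence of kernel-type estimators for m-LENQD sequences with applications*, 2026, arXiv:2610.36496.

[9] S. W. GRAHAM, G. KOLESNIK, *Van der Corput's Method of Exponential Sums*, Cambridge University Press, 1991.

[10] L. D. PITT, *Positively correlated normal variables are associated*, Ann. Probab., 1982, **10** (2): 496–499.

[11] K. JOAG-DEV, M. D. PERLMAN, L. D. PITT, *Association of normal random variables and Slepian's inequality*, Ann. Probab., 1983, **11** (2): 451–455.

[12] E. C. TITCHMARSH, *The Theory of the Riemann Zeta-Function*, 2nd ed., Oxford University Press, 1986.

[13] C. HOUDRÉ, V. PÉREZ-ABREU, D. SURGAILIS, *Interpolation, correlation identities, and inequalities for infinitely divisible variables*, J. Fourier Anal. Appl., 1998, **4** (6): 651–668.
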